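# Tight Approximability of Min–Max Partitioning of Symmetric Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of splitting the $n$-element ground set of a non-negative symmetric submodular function into $k$ non-empty parts so that the largest value of a part is minimum. Chandrasekaran and Chekuri solved it in polynomial time for fixed $k$, and noted a $2k$-approximation when $k$ is part of the input.

For every $2\le k\le n/2$ we determine, up to a constant factor, the best ratio that a randomized algorithm can achieve with polynomially many evaluation queries. It is $\Theta(k)$ for $k\le n^{1/2-\epsilon}$ and $\Theta(\sqrt{n/\log n})$ for $k\ge\sqrt{n\log n}$, and an explicit formula covers the range in between. Our algorithm runs in polynomial time for all $k$. In particular, Lawler's min–max hypergraph partitioning problem has a randomized $O(\sqrt{n/\log n})$-approximation. For edge-weighted graphs that exclude a fixed minor, we give a randomized constant-factor approximation.

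**Keywords** Submodular functions · Hypergraphs · Partitioning · Approximation algorithms

## 1 Introduction

A function $f:2^V\to\mathbb{Q}_{\ge0}$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq V$. It is *symmetric* if $f(A)=f(V-A)$ for all $A$. An instance of MINMAX-SYMSUBMOD-$k$-PART consists of an evaluation oracle for such a function and an integer $2\le k\le n=|V|$. A *$k$-partition* divides $V$ into $k$ non-empty parts, and its *cost* is the largest value of a part. We seek the least cost, denoted $OPT$. Cut functions give the special cases MINMAX-GRAPH-$k$-PART and MINMAX-HYPERGRAPH-$k$-PART. The latter goes back to Lawler [10].

Chandrasekaran and Chekuri [5] solved the general problem with $n^{O(k^2)}$ evaluations. For unrestricted $k$ they pointed out a $2k$-approximation, a ratio that can be linear in $n$. To our knowledge, nothing asymptotically better was known.

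We determine the optimal ratio. All logarithms are binary. Put $N=\sqrt{n\log n}$ and

$$
\rho(r)=\frac{r\log(4N/r)}{\log n}\quad(1\le r\le N),\qquad\qquad \rho(r)=2\sqrt{\frac{n}{\log n}}\quad(r\ge N).
$$

This function is non-decreasing and at least $1/2$.

**Theorem 1.1** *For non-negative $f$ and every $k$, there is a randomized $O(\rho(k))$-approximation for* MINMAX-SYMSUBMOD-$k$-PART. *It succeeds with probability $1-2^{-\Omega(n)}$. Its running time is polynomial in $n$ and the bit length of the function values, with an exponent independent of $k$.*

**Theorem 1.2** *For every $c>0$ there is $\epsilon>0$ such that the following holds for all large $n$ and all $2\le k\le n/2$. No randomized algorithm making at most $n^c$ queries achieves ratio $\epsilon\rho(k)$ with probability at least $1/2$ on every instance of* MINMAX-SYMSUBMOD-$k$-PART.

Thus the factor $2k$ has the right order for $k\le n^{1/2-\epsilon}$, and the optimal ratio stops growing at $k=\sqrt{n\log n}$. Theorem 1.1 gives ratio $O(\sqrt{n/\log n})$ for hypergraphs of any rank. Theorem 1.2 concerns the oracle model and does not apply to explicitly given hypergraphs.

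For graphs, Chandrasekaran and Wang [6] asked whether the factor $2k$ can be improved. Beideman, Chandrasekaran and Wang [4] raised the question of a constant factor. We obtain one for planar graphs and, more generally, for graphs excluding a fixed minor.

**Theorem 1.3** MINMAX-GRAPH-$k$-PART, *with $k$ part of the input, has a randomized polynomial-time $O(h)$-approximation on $K_h$-minor-free graphs with non-negative edge weights.*

Appendix A shows that a constant factor on all graphs would give a constant-factor estimate of the uniform sparsest cut value. A recent preprint [11] states that the latter task is NP-hard. None of our theorems depends on that preprint.

### 1.1 Motivation and Related Problems

*Minsum objective.* Minimizing the sum of the values of the parts is much easier to approximate. For non-negative symmetric submodular functions the ratio 2 is achievable for all $k$ [18], and it is optimal in the oracle model [14]. Applying that algorithm to the minmax objective gives the factor $2k$.

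*Submodular approximation.* The closest earlier work is by Svitkina and Fleischer [16]. They established the threshold $\Theta(\sqrt{n/\log n})$ for three problems: submodular sparsest cut, load balancing with one monotone submodular function, and bicriteria minimization under a cardinality lower bound. We use their idea of combining an unusually lucky sample with submodular minimization. Our lower bound adapts their hidden-set construction, adding a root as in the reduction of Chekuri and Li [7].

Their load balancing algorithm relies on monotonicity, under which splitting a part is free. Here the one-part partition is cheapest, and the difficulty comes from having to produce $k$ non-empty parts.

*Graphs.* MINMAX-GRAPH-$k$-PART is W[1]-hard in $k$ and has a parameterized approximation scheme [6]. Versions with prescribed terminals or balance constraints were studied in [2, 17], and [2] includes constant factors for minor-free graphs. Those results do not say how to choose the terminals, which is the main issue in Theorem 1.3.

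### 1.2 Technical Overview

Adding $d$ parts to a partition costs an additive $O(d\cdot OPT)$. Dividing the number of parts by $d$ can multiply the cost by $d$. An algorithm must therefore come very close to $k$ parts from below, without committing to a structure that needs far more than $k$ parts.

For $k>N$, only the first requirement matters. A convex relaxation supplies all but $N$ of the parts. For the remainder, either a Gomory–Hu tree supplies them directly, or only $O(\log n)$ of its vertices impose constraints. These constraints can be handled separately.

For $k\le N$, both requirements matter. We split large regions at geometrically decreasing scales. The key step is Lemma 3.1: if a large region resists splitting, then either it meets few optimum parts, or a cheap cover of it already yields a solution. The number of missing parts therefore decays geometrically, and so does the cost of finding them.

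For minor-free graphs, we build a hierarchy of sets with small boundary and choose terminals from the bottom up. An exact counting invariant (Lemma 5.3) prevents losses from accumulating over the levels.

**Organization.** Sect. 2 collects the tools. Sects. 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3, respectively. Sect. 6 lists open questions.

## 2 Uncrossing and Sampling

Symmetry and submodularity give $f(X)\ge f(\emptyset)$. A ratio achieved for $f-f(\emptyset)$ is also achieved for $f$, so we assume $f(\emptyset)=0$. We freely use that

$$f(A\cup B),\quad f(A\cap B),\quad f(A-B)\ \le\ f(A)+f(B),$$

and that submodular functions can be minimized in polynomial time [9].

### 2.1 Uncrossing and the Block Tree

The first lemma is standard; see [17] and [5, Claim 2.2].

**Lemma 2.1** *Given sets $A_1,\dots,A_m$, one can efficiently find disjoint sets $P_i\subseteq A_i$ with the same union and with $f(P_i)\le f(A_i)$.*

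***Proof*** We have $f(A-B)+f(B-A)\le f(A)+f(B)$. So one of any two sets can give up their intersection without increasing its value. Do this once for each pair. □

**Lemma 2.2** *Let $|T|=k'$, and let $f(\{t\})\le B$ for all $t\in T$. Suppose $V-T$ is the union of given sets, each of value at most $B$, whose values sum to at most $k'B$. Then one can efficiently find a $k'$-partition of cost at most $3B$.*

***Proof*** Distribute the sets among $k'$ groups, always adding to the group of least total value. Each group ends with total at most $2B$. Add a different element of $T$ to the union of each group, and apply Lemma 2.1. Each element of $T$ lies in only one set, so every set stays non-empty. □

Fix an optimum partition $V_1,\dots,V_k$. Compute a Gomory–Hu tree of $f$ [15]. This is a tree on $V$ in which the two sides of each edge $uv$ form a minimum cut between $u$ and $v$. The value of that cut is the weight of the edge.

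Let $\lambda_0$ be the $(k-1)$-th smallest weight. At least $k-1$ tree edges join different optimum parts, so $\lambda_0\le OPT$. Deleting the $k-1$ lightest edges gives a partition of cost at most $(k-1)\lambda_0$, which settles the case $\lambda_0=0$. Otherwise we try the values $\lambda=2^i\lambda_0\le 2k\lambda_0$, abandon any run that fails, and keep the best answer. We may thus assume

$$OPT\le\lambda\le2\,OPT .$$

Contract the tree edges heavier than $\lambda$. Call the result $\mathcal T$, and call its nodes *blocks*. Every block lies in one optimum part. Both sides of every edge of $\mathcal T$ have value at most $\lambda$. A *branch* at a node $v$ is a component of $\mathcal T-v$.

Until the end of Sect. 3 we treat each block as a single vertex. The symbol $n$ keeps its original value, so $k\le|V|\le n$.

**Observation 2.1**

(a) *If $d$ edges of $\mathcal T$ leave $X$, then $f(X)\le d\lambda$.*

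(b) *A $k'$-partition with $k'\le k$ can be refined to a $k$-partition at additional cost at most $(k-k')\lambda$.*

(c) *A subtree of $\mathcal T$ with at least $k$ vertices and maximum degree $d$ yields a $k$-partition of cost at most $d\lambda$.*

***Proof*** For (a), each component of $\mathcal T[X]$ is an intersection of sides of the edges leaving it. For (b), repeatedly split a non-singleton part along an edge of $\mathcal T$. For (c), trim the subtree to $k$ vertices and delete its edges from $\mathcal T$. □

By (b), ratio $2k$ is always available. We may therefore assume that $n$ exceeds any fixed constant.

### 2.2 Sampling Lemmas

For an integer $1\le r\le N$, put
$$j(r)=\lceil\min\{r/2,\ r/\rho(r)\}\rceil .$$
This is non-decreasing in $r$. It satisfies $j(r)\le\min\{r,\log n\}$ and $r/j(r)\le4\rho(r)$.

**Lemma 2.3** *Consider $r$ successive trials. Suppose that, as long as fewer than $j=j(r)$ have succeeded, the next succeeds with conditional probability at least $r/(2n)$. Then at least $j$ succeed with probability at least $(4nN)^{-2}$.*

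***Proof*** Form $j$ consecutive groups of $\lfloor r/j\rfloor\ge r/(2j)$ trials. While the target has not been reached, the next group contains a success with probability at least
$$1-e^{-r^2/(4nj)}\ \ge\ 1-e^{-r^2/(4N^2)}\ \ge\ \Big(\frac r{4N}\Big)^2 .$$
Since $j\le1+\log n/\log(4N/r)$, we have $(r/4N)^{2j}\ge(4nN)^{-2}$. □

The next two procedures take polynomial time. Each either returns a set with the stated properties or reports failure. Each round is retried polynomially often, so that under the stated hypothesis failure has probability at most $2^{-n}$. We make polynomially many calls, and assume from now on that no such unlikely failure occurs.

**Lemma 2.4** *Let $g$ be monotone and submodular on $U\subseteq V$, with $g(\emptyset)=0$. Let $1\le q\le N$ be an integer and let $b>0$. If some $Y\subseteq U$ has $|Y|\ge q$ and $g(Y)\le b$, then one can find $T\subseteq U$ with $|T|=q$ and $g(T)\le8\rho(q)b$.*

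***Proof*** Start with $T=\emptyset$. While $r=q-|T|$ is positive, draw a set $W$ of $r$ elements of $U-T$ without replacement. Since $|Y-T|\ge r$, Lemma 2.3 gives $|W\cap Y|\ge j(r)$ with inverse polynomial probability. In that event there is a non-empty $S\subseteq W$ with $g(S)\le b|S|/j(r)$. Find one by submodular minimization and add it to $T$.

Since $j$ is non-decreasing, the final set satisfies
$$g(T)\le\sum_{i=1}^q\frac b{j(i)}\le\frac{4b}{\log n}\sum_{i=1}^q\log\frac{4N}{i}\le\frac{4bq\log(4eN/q)}{\log n}\le8\rho(q)b.\qquad\square$$

Let $U$ be a multiset of vertices. A set *$r$-splits* $U$ if both it and its complement contain at least $r$ members of $U$.

**Lemma 2.5** *Let $|U|\le2n$, and let $1\le r\le N$ be an integer. If some optimum part $4r$-splits $U$, then a procedure $\mathrm{Split}(U,r)$ finds a set $A$ that $r$-splits $U$ and has $f(A)\le16\rho(r)\lambda$.*

***Proof*** Let $X$ be that part, and let $j=j(r)$. Start with $A=\emptyset$. While $A$ contains fewer than $r$ members, perform the following round on the multiset $U'$ of members outside $A$. Note that $X$ $3r$-splits $U'$.

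Draw $r$ disjoint ordered pairs from $U'$ at random. Before each draw, both sides of $X$ have at least $r$ unused members. So $X$ separates the next pair with probability at least $r/(2n)$. By Lemma 2.3, it separates at least $j$ pairs with inverse polynomial probability.

Let $x(S)$ be the number of first members in $S$ minus the number of second members in $S$. This function is modular. Given the unordered pairs, their orientations are independent and uniform. So if $X$ separates at least $j$ pairs, then $x(X)\ge j$ with probability at least $2^{-j-1}\ge1/(2n)$.

In that event, the minimum of $f(S)-2\lambda x(S)/j$ is negative. A minimizer $S$ has $1\le x(S)\le r$ and $f(S)<2\lambda x(S)/j$. Both of its sides contain at least $x(S)$ members of $U'$. Add to $A$ the side with fewer members of $U'$.

The numbers $x(S)$ sum to less than $2r$ over all rounds. Hence $f(A)\le4\lambda r/j\le16\rho(r)\lambda$. The last round leaves at least $|U'|/2\ge r$ members outside $A$. □

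## 3 Algorithm

We prove Theorem 1.1 by finding a $k$-partition of cost $O(\rho(k)\lambda)$.

### 3.1 Few Parts

Let $k\le N$. Put $M=4N/k\ge4$ and
$$\alpha=\rho(k)=\frac{k\log M}{\log n}.$$
If $M>n^{1/10}$, then $\alpha>k/10$ and Observation 2.1(b) suffices. So assume $M\le n^{1/10}$. Then

$$k\ge n^{2/5},\qquad \frac{2k}{\log n}\le\alpha\le\frac k{10},\qquad n\le\frac{M^2\alpha k}{32}.\tag{1}$$

**Vertices of high degree.** Suppose that $p$ vertices of $\mathcal T$ have degree greater than $q$, where $pq\ge2k$. Take the smallest subtree containing them, and add pendant edges until each of them has degree at least $q$. The result has at least $k$ edges and maximum degree at most $\max\{p,\lceil q\rceil\}$. For $(p,q)=(\lceil\log n\rceil,\alpha)$ or $(\lceil\alpha\rceil,\log n)$, Observation 2.1(c) then gives cost $O(\alpha\lambda)$.

Call a vertex of degree greater than $\alpha$ a *hub*. We may now assume that there are fewer than $\log n$ hubs, and fewer than $\alpha$ vertices of degree greater than $\log n$. Let $\mathrm{vol}(U)$ be the sum of the degrees in $U$. For hub-free $U$,

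$$\mathrm{vol}(U)\le\min\{\alpha|U|,\ |U|\log n+\alpha k\}.\tag{2}$$

By Observation 2.1(a), the singletons of such a set have value at most $\alpha\lambda$ each, and at most $\lambda\,\mathrm{vol}(U)$ in total.

Delete edges of $\mathcal T$ to obtain at most $\log n$ components, each with at most one hub. Call them *zones*. Each has value at most $\lambda\log n\le\alpha\lambda$.

A subset of a zone is *large* if it contains a hub or has volume greater than $5\alpha k$. Otherwise it is *small*. Since $\mathrm{vol}(V)<2n$, (1) shows that a zone contains at most $M^2$ disjoint large sets.

**Scales.** Let
$$r_0=\Big\lfloor\frac{\alpha}{M^2\log n}\Big\rfloor\ge1,\qquad r_i=2^ir_0 .$$
If $M>(\log n)^{1/3}$, put $J=0$. Otherwise let $J$ be the largest index with $r_J\le k/M^2$. We have $4N/r_0\le M^3\log^2n$, and in the second case $4N/r_J\le2M^3$. Thus in both cases

$$M^2r_J\le k,\qquad \log(4N/r_J)=O(\log M).\tag{3}$$

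**Lemma 3.1** *Given a large set $R$ and $r\in\{r_0,\dots,r_J\}$, one can do one of the following in polynomial time:*

(i) *find $A$ with $f(A)\le16\rho(r)\lambda$ such that each of $R\cap A$ and $R-A$ contains a hub or has at least $r$ vertices;*

(ii) *find a $k$-partition of cost $O(\alpha\lambda+f(R))$;*

(iii) *conclude that $R$ meets at most $4r$ optimum parts.*

***Proof*** We distinguish two cases.

**Case 1** Suppose $R$ contains a hub. Run Split with parameter $r$ on $R$, with the hub repeated $4r$ times. Success gives (i). On failure, the optimum part containing the hub misses fewer than $4r$ vertices of $R$, which gives (iii).

**Case 2** Suppose $R$ is hub-free. By (2), $|R|\ge k$ and $|R|\ge4kr_0$. Run $\mathrm{Split}(R,r)$. Success gives (i), so assume it fails. Any optimum part with at least $4r$ vertices in $R$ then misses fewer than $4r$ vertices of $R$. So the existence of such a part gives (iii). If $r=r_0$, one exists by averaging.

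Now let $r>r_0$, so that $M\le(\log n)^{1/3}$. Start with $U=R$, and call $\mathrm{Split}(U,r_0)$ until it fails. If a returned set $r$-splits $R$, we have (i). Otherwise, record the side that has fewer than $r$ vertices in $R$, and remove it from $U$. Each such step removes at least $r_0$ vertices.

Suppose $|U|\ge4kr_0$ when the call fails. Some optimum part has at least $4r_0$ vertices in $U$, and therefore misses fewer than $4r_0$ of them. It has more than $4(k-1)r_0\ge4r$ vertices in $R$, which gives (iii).

Otherwise $\mathrm{vol}(U)\le5\alpha k$ by (2). Each recorded set has value $O(\alpha\lambda)$. By (1) and the bound on $M$, their total value is at most

$$\frac n{r_0}\cdot16\rho(r_0)\lambda=O\Big(M^2\alpha k\lambda\cdot\frac{\log\log n}{\log n}\Big)=O(\alpha k\lambda).$$

Make the recorded sets disjoint by Lemma 2.1. While $|U|<k$, discard one of them and return its vertices in $R$ to $U$. This adds fewer than $k+r\le2k$ vertices, so afterwards $\mathrm{vol}(U)\le7\alpha k$.

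Combine the remaining recorded sets into at most $k$ unions of value $O(\alpha\lambda)$ each, and intersect each union with $R$. These sets, the set $V-R$, and the singletons of $U$ partition $V$. Lemma 2.2, with $T$ any $k$ vertices of $U$, gives (ii). □

Put $Q=\lceil5k/r_J\rceil$. We run the procedure of Fig. 1 on each zone.

```
Refine(W)
  Start with the single region W
  For r = r_J, ..., r_0                              (one stage)
      Repeat at most Q times
          Apply Lemma 3.1 with r to every large region
          If some call has outcome (ii), output its partition and halt
          If no call has outcome (i), end the stage
          Take one region R with outcome (i) and its set A
          Replace R by R ∩ A and R − A
```

**Fig. 1** Splitting a zone into regions

**Claim 3.1** *Every region has value $O(\alpha\lambda)$. There are at most $k$ regions over all zones.*

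***Proof*** A region is the intersection of its zone with sides of cuts used in that zone. The formula for $\rho$ gives $\sum_{i\le J}\rho(r_i)\le3\rho(r_J)$. So these cuts have total value at most $48Q\rho(r_J)\lambda$, which is $O(\alpha\lambda)$ by (3).

The number of regions is $O(Q(J+1)\log n)=O(M^2\log^4n)$. This is at most $k$ by (1). □

In particular, outcome (ii) finishes the proof. Assume that it never occurs.

**Claim 3.2** *Suppose a zone meets $\kappa$ optimum parts. After the stage with parameter $r$, its small regions contain at least $\kappa-4M^2r$ vertices.*

***Proof*** If the stage ends early, each of the at most $M^2$ large regions meets at most $4r$ parts. Every other part that meets the zone has a vertex in a small region. This proves the bound.

Otherwise the stage makes $Q$ splits. The large regions that ever occur form a tree whose leaves are disjoint large sets. Hence at most $M^2$ splits produce two large regions. By (3), at least $4k/r_J\ge4M^2$ splits of this stage produce a small region, and each contributes at least $r$ new vertices.

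In the first stage the gain is at least $4k\ge\kappa$. A later stage starts with at least $\kappa-8M^2r$ vertices by induction, and gains at least $4M^2r$. □

Summing over the zones, the small regions finally contain at least $k-4M^2r_0\log n\ge k-4\alpha$ vertices. Let $k'=\lceil k-4\alpha\rceil\ge k/2$.

Pick small regions until they contain at least $k'$ vertices, and break them into singletons. Their volume is at most $6\alpha k$: at most $\alpha k$ before the last region by (2), and at most $5\alpha k$ for the last. Apply Lemma 2.2 to these singletons and the remaining regions, with $T$ any $k'$ of the singleton vertices. By Claim 3.1, this gives a $k'$-partition of cost $O(\alpha\lambda)$. Observation 2.1(b) turns it into a $k$-partition of cost $O(\alpha\lambda)$.

### 3.2 Many Parts

Let $k>N$, and put $\alpha=n/N=\rho(k)/2$. Let $Z=\{v:f(\{v\})\le2\lambda\}$.

**Claim 3.3** *Every optimum part meets $Z$.*

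***Proof*** Let $A\subseteq V_i$ be a minimal non-empty set with $f(A)\le2\lambda$. If $|A|\ge2$, some side $X$ of a tree edge separates two of its vertices.

Apply submodularity to the pairs $(A,X)$ and $(A,V-X)$, and use $f(A\cup X)+f(A\cup(V-X))\ge f(A)$. This gives
$$f(A\cap X)+f(A-X)\le f(A)+2f(X)\le4\lambda,$$
which contradicts minimality. □

For each vertex $v$ define
$$g_v(T)=\min\{f(D):\ T-\{v\}\subseteq D\subseteq V-\{v\}\}.$$
This function is monotone, submodular and efficiently computable, and $g_v(\emptyset)=0$. If at most $d$ branches at $v$ meet $T$, then $g_v(T)\le d\lambda$.

Let $T^*\subseteq Z$ contain one vertex from each optimum part. Then $g_v(T^*)\le3\lambda$ for all $v$. Indeed, for $v\in V_i$, take $V-V_i$ together with the vertex of $T^*\cap V_i$, unless that vertex is $v$.

**Lemma 3.2** *One can find $T\subseteq Z$ with $|T|=k$ and $g_v(T)=O(\alpha\lambda)$ for all $v$.*

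***Proof*** Find $y\in[0,1]^Z$ with
$$\sum_{t\in Z}y_t=k,\qquad\int_0^1g_v(\{t:y_t\ge\theta\})\,d\theta\le3\lambda\quad\text{for all }v.$$
The indicator of $T^*$ is feasible. The integrals are Lovász extensions, so the ellipsoid method applies [9].

Let $T_1=\{t:y_t\ge1/\alpha\}$. Monotonicity gives $g_v(T_1)\le3\alpha\lambda$. Also $|T_1|\ge k-n/\alpha=k-N$. If $|T_1|\ge k$, take a subset of size $k$.

Otherwise let $q=k-|T_1|\le N$ and $Z'=Z-T_1$. Note that $|T^*\cap Z'|\ge q$. It suffices to find $T_2\subseteq Z'$ with $|T_2|\ge q$ and $g_v(T_2)=O(\alpha\lambda)$ for all $v$.

Call $v$ *critical* if more than $\alpha$ branches at $v$ meet $Z'$. The required bound is automatic at every other vertex. If no vertex is critical, take $T_2=Z'$. Otherwise put $p=\lceil2\log n\rceil$ and distinguish two cases.

**Case 1** Suppose at least $p$ vertices are critical. Select $p$ of them. At each selected vertex choose $\lceil\alpha/2\rceil$ branches that meet $Z'$ and contain no selected vertex. The chosen branches are pairwise disjoint. Let $T_2$ contain one vertex of $Z'$ from each, so that $|T_2|\ge p\alpha/2\ge N$. At any vertex, at most $p+\lceil\alpha/2\rceil=O(\alpha)$ branches meet $T_2$.

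**Case 2** Suppose fewer than $p$ vertices are critical. Delete fewer than $p$ tree edges so that each component $W$ contains exactly one critical vertex $v$. Apply Lemma 2.4 to $g_v$ on $Z'\cap W$, with $b=3\lambda$ and every target size up to $q$. Keep the largest set found, or the empty set if none is found. It has at least $\min\{q,|T^*\cap Z'\cap W|\}$ vertices.

The union $T_2$ of these sets has at least $q$ vertices. For the critical vertex $v$ of $W$,
$$g_v(T_2)\le g_v(T_2\cap W)+f(V-W)\le24\rho(q)\lambda+p\lambda=O(\alpha\lambda).\qquad\square$$

It remains to cover $V-T$. Call $v\notin T$ a *junction* if at least three branches at $v$ meet $T$. There are at most $k$ junctions. Each lies in a set of value $O(\alpha\lambda)$ that avoids $T$, namely the complement of a minimizer in the definition of $g_v(T)$.

Delete $T$ and the junctions from $\mathcal T$. Every edge leaving a remaining component has a vertex of $T$ on its far side. If three edges left one component, it would contain a junction. So each component has value at most $2\lambda$, and their total is at most $2n\lambda\le2\alpha k\lambda$.

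Lemma 2.2 now gives a $k$-partition of cost $O(\alpha\lambda)$. This completes the proof of Theorem 1.1. □

## 4 Lower Bound

***Proof of Theorem 1.2*** Let $q=\min\{k-1,\lfloor N\rfloor\}$ and $L=4N/q$. Let $b=\lceil C\log n/\log L\rceil$, where $C=c+100$. The ground set consists of a root $o$, a set of $k-1-q$ dummy elements, and a set $U$ with $|U|\ge n/2$.

Choose a uniformly random $q$-subset $Y$ of $U$. For $S\subseteq U$ put
$$g_0(S)=\min\{q,|S|\},\qquad g_Y(S)=\min\{q,\ |S-Y|+\min\{b,|S\cap Y|\}\}.$$
Both are matroid rank functions. For either function $g$, define $f(X)=g(X\cap U)$ if $o\notin X$, and $f(X)=f(V-X)$ otherwise. Call the results $f_0$ and $f_Y$.

Both are symmetric. If $A$ and $B$ agree on $o$, their submodular inequality follows from that of $g$. If $o\in B-A$, monotonicity of $g$ gives $f(A\cap B)\le f(A)$ and $f(A\cup B)\le f(B)$. So both are submodular.

Under $f_Y$, taking the dummies and the elements of $Y$ as singletons gives a $k$-partition of cost at most $b$. In any $k$-partition, at least $q$ elements of $U$ lie outside the part containing $o$. That part therefore has value $q$ under $f_0$.

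Fix $S\subseteq U$ and a subset $S'\subseteq S$ of size $\min\{q,|S|\}$. If $g_0(S)\ne g_Y(S)$, then $b+|S-Y|<|S'|$, and so $|S'\cap Y|>b$. This has probability at most

$$\binom qb\Big(\frac{2q}n\Big)^b\le\Big(\frac{2eq^2}{nb}\Big)^b\le\Big(\frac{32e\log L}{CL^2}\Big)^b\le L^{-b}\le n^{-C}.$$

Fix the random bits of the algorithm and run it on $f_0$. Count the output part containing $o$ as one more query. With probability $1-o(1)$ over $Y$, the two functions agree on all these queries. The algorithm then gives the same output on $f_Y$, at cost at least $q$.

By averaging, there is a fixed $Y$ on which the ratio is at least $q/b$ with probability $1-o(1)$. Finally, $q/b=\Omega(\rho(q)/C)=\Omega(\rho(k)/C)$. □

## 5 Minor-Free Graphs

Call a graph *$\sigma$-decomposable*, where $\sigma\ge1$, if the following holds for all non-negative edge lengths and all $\Delta>0$. One can efficiently sample a vertex partition in which vertices of the same part are at distance at most $\Delta$, and an edge of length $\ell$ is cut with probability at most $\sigma\ell/\Delta$. Induced subgraphs inherit the property.

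Every $K_h$-minor-free graph is $O(h)$-decomposable [1]. So the next theorem implies Theorem 1.3. It also gives ratio $O(\log n)$ on all graphs, since all graphs are $O(\log n)$-decomposable [3].

**Theorem 5.1** MINMAX-GRAPH-$k$-PART *has a randomized polynomial-time $O(\sigma)$-approximation on $\sigma$-decomposable graphs.*

Here $f$ is the cut function of a graph $G$ with weights $w$. We use $\lambda$ and $\mathcal T$ from Sect. 2.1, but we do not contract the blocks in $G$. Put
$$\gamma=60\sigma,\qquad\beta=4\gamma\lambda,\qquad\Gamma=16\beta .$$

### 5.1 Finding One Cut

We use a spreading relaxation in the style of [2]. Part (a) of the next lemma meets its quota exactly, which is essential later.

**Lemma 5.1** *In a $\sigma$-decomposable graph, let $z,m\ge0$ be vertex weights, let $H\subseteq V$, and let $b,s>0$. A randomized polynomial-time procedure either fails or finds*

(a) *a set $S\subseteq V-H$ with $z(S)\ge s$ and $f(S)/\gamma+m(S)\le7b$, and*

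(b) *a set $S'$ with $s/4\le z(S')\le7s/4$ and $f(S')\le4\gamma b$.*

*If some $Y\subseteq V-H$ has $f(Y)+m(Y)\le b$ and $s\le z(Y)\le9s/8$, then the failure probability can be made exponentially small.*

***Proof*** Find $y\in[0,1]^V$, a pseudometric $d$, and vectors $p_t\in\mathbb R_{\ge0}^V$ for $t\in V$. We require that $y$ and all $p_t$ vanish on $H$, and that

$$
\begin{aligned}
&|y_u-y_v|\le d(u,v), && p_t(v)\ge y_t-d(t,v),\\
&\textstyle\sum_{uv}w_{uv}d(u,v)+m\cdot y\le b, && z\cdot y\ge s,\\
&\textstyle\sum_{uv}w_{uv}|p_t(u)-p_t(v)|+m\cdot p_t\le by_t,\qquad && z\cdot p_t\le\tfrac98sy_t .
\end{aligned}
$$

This is a linear program. If $Y$ exists, then $y=\mathbf 1_Y$, $d(u,v)=|y_u-y_v|$ and $p_t=y_ty$ is feasible.

*Clustering.* Choose $\theta\in[0,1)$ uniformly. Level $i$ consists of the vertices with $2^{-i-\theta-1}<y_v\le2^{-i-\theta}$. For each non-empty level, sample a partition with lengths $d$ and $\Delta=2^{-i-\theta}/8$, and restrict it to the level. Name each resulting set $K_t$ after one of its vertices $t$. Every $v\in K_t$ has $d(t,v)\le y_t/4$. Hence

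$$\tfrac34y_t\le y_v\le\tfrac54y_t,\qquad p_t(v)\ge\tfrac34y_t,\qquad z(K_t)\le\tfrac32s.\tag{4}$$

Consider an edge $uv$ of length $\ell$, with $y_u\ge y_v$ and $y_u>0$. If it is cut, it contributes at most $3y_uw_{uv}$ to $\sum_ty_tf(K_t)$. This is at most $6\ell w_{uv}$ when $\ell\ge y_u/2$.

Otherwise its ends lie in different levels with probability at most $\log(y_u/y_v)\le2\ell/y_u$. Within a level, it is cut with probability at most $8\sigma\ell/y_u$. Its expected contribution is thus at most $30\sigma\ell w_{uv}$. By resampling we obtain

$$\sum_ty_tf(K_t)\le\gamma\sum_{uv}w_{uv}d(u,v).\tag{5}$$

*Part (a).* Write $c(X)=f(X)/\gamma+m(X)$. By averaging, some $A=\{v:y_v>\tau\}$ with $\tau\in[1/4,1/2]$ has $c(A)\le4b$. If $z(A)\ge s$, return $A$.

Otherwise, give each $K_t\not\subseteq A$ the coefficient $x_t=\frac54y_t$, which is at most 1 by (4). By (4) and (5),
$$\sum_tx_tz(K_t-A)\ge s-z(A),\qquad\sum_tx_tc(K_t)\le\tfrac53b .$$
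This fractional knapsack problem has an optimum with at most one fractional set $K_t$. Replace that set by a superset $\{v:p_t(v)>\tau'\}$ with $0\le\tau'<\frac34y_t$. By averaging, one such superset has $c\le\frac43b$. Its union with $A$ and the fully chosen sets satisfies (a).

*Part (b).* By (4), $\sum_ty_tz(K_t)\ge\frac45s$. By (5), the sets with $f(K_t)>2\gamma b\,z(K_t)/s$ contribute at most $s/2$ to this sum. The others thus have total $z$-weight at least $s/4$. Unite them until that weight is reached. By (4), the union has weight at most $7s/4$, and so it has value at most $4\gamma b$. □

### 5.2 The Hierarchy

For $R\subseteq V$, let $f_R(X)$ be the cut value of $X\cap R$ in $G[R]$. Given a partition of $R$ into *pieces*, let $\nu(v)$ be the weight of the edges of $G[R]$ from $v$ to other pieces. We write $\nu(X)$ for the total over $X\cap R$.

The next lemma combines three known devices. These are boundary halving as in Robertson and Seymour [13], the merge step of Räcke-type decompositions [12], and the reinsertion of earlier sets from [2].

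**Lemma 5.2** *Let $R\ne\emptyset$ and $f(R)\le8\beta$. One can efficiently partition $R$ into a* core *$H$, which is a possibly empty subset of one block, and non-empty proper subsets called* children, *such that:*

(i) *every child $Q$ has $\nu(Q)<4\beta$ and $f(Q)\le8\beta$;*

(ii) *every optimum part has $\min\{\nu(V_i),\nu(R-V_i)\}<\Gamma$.*

***Proof*** For $S\subseteq R$, let $\mathrm{out}(S)$ be the weight of the edges from $S$ to $V-R$. Call $S\subsetneq R$ *admissible* if $f_R(S)\le\beta$ and $\mathrm{out}(S)\le f(R)/2$.

Choose a centroid of $\mathcal T$ for the weight $\mathrm{out}$. If $f(R)=0$, choose any block meeting $R$. The initial core is the intersection of this block with $R$. The initial children are the non-empty intersections of its branches with $R$. They are admissible, and we record them. The edges between pieces weigh at most $n\lambda$.

To *merge* a set $S$, remove its vertices from all pieces, make $S$ a child, and record it. If $S$ is admissible and $\nu(S)\ge4\beta$, the weight between pieces falls by at least $\nu(S)/2-\beta\ge\beta$. So there can be at most $n$ such merges. We perform them for as long as either of the following rules applies.

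1. Merge a recorded set $S$ with $\nu(S)\ge4\beta$.
2. Run Lemma 5.1(b) in $G[R]$ with $z=\nu$, $m=0$, $b=\lambda$ and no forbidden vertices, for all $s=\Gamma(9/8)^i\le\nu(R)/2$ with $i\ge0$. Both sides of a returned set have $\nu\ge s/4\ge4\beta$, and one side is admissible. Merge that side.

At the end, each child lies in a recorded set, and that set has $\nu<4\beta$. Hence $f(Q)=\nu(Q)+\mathrm{out}(Q)\le8\beta$, which proves (i). If (ii) failed, the side of $V_i$ with smaller $\nu$ would make rule 2 applicable. □

Apply the lemma recursively, starting from $V$. This gives a laminar family of at most $2n$ *clusters*. Each vertex lies in exactly one core.

Call the core of $R$ *heavy* if $\nu(H)\ge\Gamma$. Call $R$ *wide* if its core is heavy or $\nu(R)\ge k\Gamma$. In a wide cluster, some optimum part has $\nu\ge\Gamma$. We call it *dominant*, choosing the part that contains $H$ when the core is heavy. By (ii), the rest of $R$ has $\nu<\Gamma$.

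### 5.3 Choosing Terminals

Designate one vertex in each block as a *terminal*. We process the clusters from the bottom up, and keep a set $Z_R$ of terminals in each cluster $R$.

Let $Z^-$ consist of the sets $Z_Q$ of the children and the terminal in the core, if there is one. We choose a set $D\subseteq R$ as described below. Then $Z_R$ consists of $Z^-\cap D$ and, if possible, one terminal of $Z^--D$. We stop as soon as $|Z_R|\ge k$.

If $R$ is not wide, let $D=R$. If it is wide, put
$$m=\frac{\lambda\nu}{k\Gamma},\qquad c(S)=\frac{f_R(S)}\gamma+m(S).$$
The *candidates for* $Z'\subseteq Z^-$ are the empty set and the sets returned by Lemma 5.1(a) in $G[R]$. We use $z=\mathbf 1_{Z'}$, all $s\in\{1,\dots,n\}$, and all $b\in\{\lambda/k,2\lambda/k,\dots,2\lambda\}$. The core is forbidden if it is heavy. Every candidate has $c\le14\lambda$.

Let $Y$ be $R$ minus the dominant part, and let $\phi=f_R(Y)/\lambda\le1$. Since $m(Y)<\lambda/k$, some candidate $S$ satisfies

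$$|S\cap Z'|\ge|Y\cap Z'|,\qquad c(S)\le7\lambda(\phi+2/k).\tag{6}$$

We build $D$ in two steps.

1. Consider all sets $Q\cup S$, where $Q$ is a child or empty and $S$ is a candidate for $Z^--Q$. Let $D_1$ be one with the most terminals of $Z^-$. Set $D=D_1$.
2. Among the candidates for $Z^--D$ that contain a new terminal, add to $D$ one with least cost $c$ per new terminal. Repeat until there is none, or until the added costs total at least $21\lambda$.

A child has $c\le17\lambda$, so $c(D)\le(17+14+35)\lambda=66\lambda$. In every cluster, therefore, $D$ avoids a heavy core and

$$f_R(D)=O(\beta),\qquad\nu(D)\le66k\Gamma.\tag{7}$$

**Lemma 5.3** *Some cluster has $|Z_R|\ge k$.*

***Proof*** Suppose not. Mark one terminal in each optimum part. For a cluster $R$, let $t_i\in\{0,1\}$ indicate whether the marked terminal of $V_i$ lies in $R$. Put $z_i=|Z_R\cap V_i|$ and $\phi_i=f_R(V_i)/\lambda\le1$. We show by induction that

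$$\sum_i\min\{z_i,\ t_i+\phi_iz_i\}\ \ge\ \sum_it_i.\tag{8}$$

For $R=V$ this gives $|Z_V|\ge k$, a contradiction.

Let $z_i^-=|Z^-\cap V_i|$. Let $\mu_i$ be the largest value of $|Z_Q\cap V_i|$ over the children $Q$, or 0 if there are none. The children induce edge-disjoint subgraphs, so their values of $\phi_i$ sum to at most that of $R$. Adding (8) over the children and accounting for the core gives

$$\sum_ih_i\ge\sum_it_i,\qquad\text{where }h_i=\min\{z_i^-,\ t_i+\phi_i\mu_i\}.$$

If $Z_R=Z^-$, this implies (8). Otherwise $R$ is wide. Let $V_1$ be its dominant part, so that $\phi_1=\phi$. Let $e$ be the number of terminals of $Z^-\cap Y$ that are not kept.

For $i\ne1$, the $i$-th term of (8) is at least $h_i-(z_i^--z_i)$. These losses sum to $e$. It therefore suffices to prove

$$\min\{z_1,\ t_1+\phi z_1\}\ \ge\ t_1+\phi\mu_1+e.\tag{9}$$

Let $g<k$ be the number of terminals gained in step 2. We claim that $e\le\phi g$. This is clear if $e=0$. Otherwise, at least $e$ terminals of $Y$ lie outside $D$ throughout step 2. By (6), a candidate with at least $e$ new terminals and cost at most $7\lambda(\phi+2/k)$ is always available. So the step exhausts its budget, and
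$$21\lambda\le g\cdot\frac{7\lambda(\phi+2/k)}e .$$
Hence $\phi g\ge3e-2g/k\ge3e-2\ge e$, as claimed.

By (6), step 1 gives $|Z^-\cap D_1|\ge|Z^-\cap Y|+\mu_1$. We also keep one terminal outside $D$. Therefore
$$z_1=|Z_R|-(|Z^-\cap Y|-e)\ge\mu_1+g+1+e .$$
This is at least $t_1+\phi\mu_1+e$. Moreover, $\phi z_1\ge\phi\mu_1+\phi g\ge\phi\mu_1+e$. This proves (9). □

### 5.4 Proof of Theorem 5.1

Let $R^*$ be the cluster at which we stop, and let $T$ consist of $k$ terminals of $Z_{R^*}$. Every cluster $R\subseteq R^*$ has $T\cap R\subseteq Z_R$. Call a set *finished* if it has value $O(\beta)$ and contains at most one vertex of $T$.

**Claim 5.1** *Every cluster $R\subseteq R^*$ is the union of $O(k)$ sets, each of which is finished or a child of $R$.*

***Proof*** Use $R-D$, the core if it is not heavy, and the at most $k$ children that meet $T$. The first two sets are finished.

It remains to cover the sets $D\cap Q$ for the children $Q$ that avoid $T$. Each has $\nu<4\beta$. By (7), they can be combined into $O(k)$ unions $U$ with $\nu(U)\le2\Gamma$. An edge of $G[R]$ leaving $U$ either leaves $D$ or joins two pieces. So $f(U)\le f(R)+f_R(D)+\nu(U)=O(\beta)$. □

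Start with the cover $\{R^*,V-R^*\}$ of $V$. Keep the cover irredundant by deleting, one at a time, sets that are covered by the others.

While the cover has fewer than $k$ sets, one of them contains two vertices of $T$ and is thus a cluster. Replace it using Claim 5.1. Each cluster is replaced at most once. So we reach an irredundant cover with at least $k$ and at most $O(k)$ sets, each of value $O(\beta)$.

Each set has a vertex lying in no other, so Lemma 2.1 leaves all sets non-empty. Merge them into exactly $k$ groups of $O(1)$ sets each. The cost is $O(\beta)=O(\sigma\cdot OPT)$. □

## 6 Conclusion

For $k\le n/2$, the approximability of MINMAX-SYMSUBMOD-$k$-PART with polynomially many queries is $\Theta(\rho(k))$. This complements the exact algorithm of [5] for fixed $k$. We do not know whether a deterministic algorithm attains this ratio, and we have not determined the optimal ratio when $k$ is close to $n$. It would also be interesting to beat $\sqrt{n/\log n}$ for explicitly given hypergraphs, and to find the best constant for planar graphs.

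## Appendix A: General Graphs

For an $n$-vertex graph $G$, let
$$\Phi(G)=\min_{\emptyset\ne S\subsetneq V}\frac{n\,f(S)}{|S|\,|V-S|}.$$

**Theorem A.1** *Fix $a\ge1$ and let $t=\lfloor\log a\rfloor+3$. A polynomial-time $a$-approximation for* MINMAX-GRAPH-$k$-PART *yields a polynomial-time algorithm that, given $G$ and $\theta>0$, distinguishes $\Phi(G)\le\theta$ from $\Phi(G)>5at\theta$.*

***Proof*** Put $\Lambda=5at\theta$ and $L=\lceil10atn^2\rceil$. Merge parallel edges and cap all weights at $n\Lambda$, which preserves both cases.

Let $P$ be the Cartesian product of $t$ copies of $G$ and one $L$-clique with edge weights $\Lambda/L$. The clique has $\Phi=\Lambda$. The variance of a function of independent coordinates is at most the sum of its expected variances in the single coordinates [8]. Applied to indicator functions, this shows that $\Phi(P)\ge\min\{\Phi(G),\Lambda\}$.

Join a new root to every vertex of $P$ with weight $t\theta$. For each integer $1\le s\le n/2$, run the approximation with $k=s^tL+1$. Accept if some run has cost at most $2at\theta(k-1)$.

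If $\Phi(G)\le\theta$, some set $S$ of size $s\le n/2$ has $f(S)\le\theta s$. Make singletons of the $k-1$ vertices whose first $t$ coordinates lie in $S$. The remaining part has value at most $2t\theta(k-1)$. Each singleton has value at most $tn^2\Lambda+\Lambda+t\theta\le2t\theta L$. So we accept.

Now let $\Phi(G)>\Lambda$. In any $k$-partition, the complement $U$ of the root's part has at least $k-1$ vertices. If $U$ contains at most half of $P$, its value is at least $\Lambda(k-1)/2$. Otherwise the root edges alone contribute at least $2^{t-1}t\theta(k-1)$. Both quantities exceed $2at\theta(k-1)$, so we reject. □
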